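# On extended formulations for disjunctions of generalized cross polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu and Lee determined the facets of the convex hull $\mathcal D$ of a disjunction of $n+1$ generalized cross polytopes in $\mathbb R^d$. There are exponentially many, while Balas' method gives an extended formulation with $\Theta(nd)$ inequalities. We ask whether order $nd$ is ever needed, and we show that it is not: uniformly over all real data, $\mathcal D$ has an exact formulation with $o(nd)$ inequalities as $\min\{n,d\}\to\infty$. When $n$ is large compared with $d$, $O(\sqrt d)$ inequalities per polytope suffice. For rational data of moderate encoding length, $2\log_2 d+O(1)$ per polytope suffice. Both bounds also hold with the roles of polytopes and coordinates exchanged. In contrast, arbitrarily small rotations of the polytopes can make order $nd$ necessary.

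## 1. Introduction

Consider a disjunction of $n+1$ polytopes in $\mathbb R^d$, modeled with $n$ binary variables, and let $\mathcal D\subset\mathbb R^{d+n}$ be its convex hull. For hyper-rectangles, $n+2d+1$ inequalities describe $\mathcal D$ [QL25]. Qu and Lee introduced generalized cross polytopes as the polar counterpart of that case. They found all facets of $\mathcal D$, first for $n=1$ [QL26a] and then for every $n$ [QL26b].

With auxiliary variables, the method of Balas [Bal98] replaces these exponentially many facets by about $nd$ inequalities, one for each pair of a polytope and a coordinate. Each such pair carries its own real parameter and its own two extreme points of $\mathcal D$, so this size might be expected to be optimal for generic data. Our question is:

> Are there generalized cross polytopes for which every linear formulation of $\mathcal D$ needs order $nd$ inequalities?

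The answer is no. We know of no earlier $o(nd)$ bound, even for generic data.

**Organization and contributions.** Let $m:=\min\{n+1,d\}$ and $M:=\max\{n+1,d\}$, so that Balas' formulation has size $\Theta(Mm)$. In §2, we set notation and reduce the question to one about matrices. In §3, we review earlier work. In §4, we prove the following bounds on the size of an exact formulation.

- $O(M\sqrt m)$, when the ratios $a^k_i/a^l_i$, for all $k<l$, are sorted by one common order of the coordinates (Theorem 8).
- $O(M\sqrt m)+m^{m!+1}$ for all real data, and consequently $o(nd)$ (Theorem 11 and Corollary 12).
- $(2\lceil\log_2m\rceil+4)M+c_mL^{2\cdot m!}$ for $L$-bit rational data, where $c_m$ depends only on $m$ (Theorem 15). The leading term is within a factor $O(\log m)$ of optimal.

In §5, we show that rotated cross polytopes can require $(n+1)\lfloor d/2\rfloor$ inequalities. In §6, we list what remains open. Two proofs are deferred to Appendices A and B.

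**Terminology concerning extended formulations.** The *extension complexity* $\operatorname{xc}(\mathcal P)$ of a polytope $\mathcal P$ is the least number of inequalities in a linear system whose solution set projects onto $\mathcal P$. Equations are not counted. The *slack vector* of a valid inequality lists its slacks at the extreme points of $\mathcal P$.

We use Yannakakis' theorem [Yan91] (see also [FKPT13]) in the following form. Let $\dim\mathcal P\ge1$, and fix any finite inequality description of $\mathcal P$, possibly redundant. Then $\operatorname{xc}(\mathcal P)$ is the least number of nonnegative vectors whose conic hull contains the slack vectors of all these inequalities.

## 2. Definitions and elementary results

Let $[d]:=\{1,\dots,d\}$ and $N_0:=\{0,\dots,n\}$, with $n,d\ge1$. For $k\in N_0$ and $a^k\in\mathbb R^d_{++}$, consider the *generalized cross polytope*
$$\mathcal P_k:=\Big\{x\in\mathbb R^d:\ \sum_{i\in[d]}a^k_i|x_i|\le1\Big\}.$$
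Put $b_{ki}:=1/a^k_i$ and $B:=(b_{ki})$. With $\mathbf e_0:=0$,
$$\mathcal D:=\operatorname{conv}\big\{(\pm b_{ki}\mathbf e_i,\ \mathbf e_k):\ k\in N_0,\ i\in[d]\big\}\subset\mathbb R^d\times\mathbb R^n .$$
We write points as $(x,z)$ and set $z_0:=1-\sum_{k=1}^nz_k$. Disaggregating in the manner of Balas gives the formulation
$$-\sum_kb_{ki}y_{ki}\le x_i\le\sum_kb_{ki}y_{ki},\qquad\sum_iy_{ki}=z_k,\qquad y\ge0,\tag{1}$$
which has $(n+3)d$ inequalities. Because $\mathcal D$ is full dimensional, $\operatorname{xc}(\mathcal D)\ge n+d+1>M$.

For any positive matrix $B$, call $(q,p)$ *feasible* if $p\ge0$ and the *slack array*
$$s(q,p):=(q_k-b_{ki}p_i)_{k,i}$$
is nonnegative. A cell $(k,i)$ is *tight* if its slack is zero.

For a set $K$ of cells, let $\rho(B,K)$ be the least number of nonnegative arrays on $K$, called *generators*, whose conic hull contains the restriction to $K$ of every feasible slack array. We write $\rho(B)$ when $K$ contains all cells. We use three immediate facts freely.

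- The value $\rho$ is unchanged by permuting or positively scaling rows and columns. It is also unchanged if each cell of the slack arrays is multiplied by a fixed positive number.
- We have $\rho(B,K)\le|K|$, and $\rho(B,K)\le\rho(B,K_1)+\rho(B,K_2)$ whenever $K\subseteq K_1\cup K_2$.
- The value $\rho(B,K)$ is the same in any submatrix containing $K$. Indeed, a feasible pair extends by taking each new $p_i$ zero and each new $q_k$ large.

**Proposition 1.** $\operatorname{xc}(\mathcal D)\le\rho(B)+2d$.

*Proof.* Every linear inequality in $(x,z)$ can be written as $c^\top x\le\sum_{k\in N_0}q_kz_k$. It is valid for $\mathcal D$ exactly when $(q,|c|)$ is feasible. Its slack at $(\pm b_{ki}\mathbf e_i,\mathbf e_k)$ is
$$s_{ki}(q,|c|)+b_{ki}(|c_i|\mp c_i).$$
The second term needs one generator for each coordinate and sign. Now apply Yannakakis' theorem. ∎

A *line array* has either ones along a single row, or the entries $b_{ki}$ along a single column, and zeros elsewhere. A feasible pair is *closed* if it is positive and every row and column contains a tight cell.

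**Lemma 2.** For every feasible $(q,p)$, there is a pair $(q',p')$ with $q'\le q$ and $p'\ge p$ that is closed if $p\neq0$ and zero otherwise. The difference $s(q,p)-s(q',p')$ is a nonnegative combination of line arrays.

*Proof.* Take $q'_k:=\max_ib_{ki}p_i$ and $p'_i:=\min_kq'_k/b_{ki}$. This pair is feasible, $q'\le q$, and $p'\ge p$. Every cell attaining one of these maxima or minima is tight. The difference of the slack arrays has entries $(q_k-q'_k)+b_{ki}(p'_i-p_i)$. ∎

So, at the cost of one generator per row and column, we need only consider closed pairs.

## 3. Prior results

### 3.1 Descriptions in the original variables

**Theorem 3** ([QL25, Corollary 18]). For $n+1$ hyper-rectangles, the disjunction convex hull is described by $2d$ full optimal big-M lifting inequalities and $z_k\ge0$, for $k\in N_0$.

**Theorem 4** ([QL26b, Theorem 25]). For generalized cross polytopes, $\mathcal D$ has at most $n+1+2^d\binom{n+d-1}{n}$ facets, with equality for generic data.

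### 3.2 Extended formulations

Conforti, Di Summa and Faenza [CDF20] showed that a polynomial-size formulation of the convex hull of two polytopes can require $\Omega(d)$ additional variables. In that sense Balas' formulation is optimal. Our question concerns instead the number of inequalities, for many polytopes.

Edge polytopes and bipartite stable set polytopes of $r$-vertex graphs have formulations of size $O(r^2/\log r)$ [FKPT13, AFFHM17]. These are analogues of our problem with 0/1 data. The proofs cover the graph by bicliques, which correspond to rank-one submatrices of $B$. A generic $B$ has no such submatrix of size $2\times2$.

For real data, the closest work concerns fixed dimension. Shitov [Shi14] proved that polygons have sublinear extension complexity. Kwan, Sauermann and Zhao [KSZ22, Theorem 1.3] proved the bound $24\sqrt r$ for $r$-gons inscribed in a circle. From these papers we take the idea of letting distant parts of a slack matrix share generators. The coloring and rescaling in §4.1 follow the treatment of arcs in [KSZ22]. The new step there is to control all facets of the high-dimensional polytope $\mathcal D$ by one real parameter.

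The network in §4.3 uses the classical idea of monotone routing on butterfly networks (see [Lei92]). Goemans [Goe15] used sorting networks, in a different way, to formulate the permutahedron.

## 4. Generalized cross polytopes

Call $B$ *ordered* if
$$b_{ki}b_{lj}\ge b_{kj}b_{li}\qquad\text{whenever }k\le l\text{ and }i\le j.$$
This is the multiplicative Monge condition. It says that, for all $k<l$, the ratios $a^k_i/a^l_i$ of [QL26a] are nondecreasing in $i$. We need a standard uncrossing fact.

**Lemma 5.** Let $B$ be ordered and $(q,p)$ closed. The top-left and bottom-right cells are tight. If $(k,i)$ is tight, then every row $l\ge k$ (resp., $l\le k$) has a tight cell in a column $j\ge i$ (resp., $j\le i$). The same holds with rows and columns exchanged.

*Proof.* If $(k,j)$ and $(l,i)$ are tight, with $k\le l$ and $i\le j$, then
$$q_kq_l=b_{kj}b_{li}p_ip_j\le(b_{ki}p_i)(b_{lj}p_j)\le q_kq_l.$$
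Hence $(k,i)$ and $(l,j)$ are tight. So the componentwise minimum and maximum of two tight cells are tight. All claims follow, because each row and column has a tight cell. ∎

### 4.1 Ordered data

We will tile an ordered matrix by square blocks and let the blocks on each antidiagonal share generators.

Consider one antidiagonal. Let $k_t:=k_0+tg$ and $i_t:=i_0-tg$, for $0\le t\le r$, and restrict $B$ to rows $[k_0,k_r]$ and columns $[i_r,i_0]$. For $t\in[r]$, *block* $t$ is $[k_{t-1},k_t]\times[i_t,i_{t-1}]$. Consecutive blocks share a corner cell, of which we give each its own copy.

The cells $(k_t,i_t)$ and $(k_t,i_{t-1})$ form a path in the row–column graph, so we can scale all their entries to $1$. The remaining corner of block $t$ then has entry $\chi_t:=b_{k_{t-1},i_t}\ge1$. Define
$$\xi_0:=1,\qquad\xi_t:=\chi_t\xi_{t-1},\qquad J_t:=[\xi_{t-1},\xi_t].$$

Within block $t$, write $[u,v]:=J_t$ and $\chi:=v/u$. Name the border entries by compass direction:
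$$\mathsf N_i:=b_{k_{t-1},i},\qquad\mathsf S_i:=b_{k_t,i},\qquad\mathsf W_k:=b_{k,i_t},\qquad\mathsf E_k:=b_{k,i_{t-1}}.$$
Applying the order condition to a cell and each of the four corners gives
$$\mathsf E_k\mathsf S_i\le b_{ki}\le\mathsf E_k\mathsf N_i,\qquad\mathsf W_k\mathsf N_i/\chi\le b_{ki}\le\mathsf W_k\mathsf S_i.\tag{2}$$
In particular, $\mathsf E_k\le\mathsf W_k\le\chi\mathsf E_k$ and $\mathsf S_i\le\mathsf N_i\le\chi\mathsf S_i$.

For $\zeta>0$, define
$$\big(Q^t_k(\zeta),\,P^t_i(\zeta)\big):=\begin{cases}\Big(\mathsf E_k,\ \dfrac{\zeta}{u\mathsf N_i}\Big),&\zeta\le u;\\[8pt]\Big(\min\Big\{\dfrac{\mathsf E_k\zeta}{u},\mathsf W_k\Big\},\ \max\Big\{\dfrac1{\mathsf N_i},\dfrac{\zeta}{v\mathsf S_i}\Big\}\Big),&u\le\zeta\le v;\\[8pt]\Big(\dfrac{\mathsf W_k\zeta}{v},\ \dfrac1{\mathsf S_i}\Big),&\zeta\ge v.\end{cases}$$
By (2) and its consequences, these functions are continuous, and the array
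$$F^t_{ki}(\zeta):=Q^t_k(\zeta)-b_{ki}P^t_i(\zeta)$$
is nonnegative. The next lemma compares an arbitrary closed pair with this one-parameter family.

**Lemma 6.** Let $(q,p)$ be closed. After multiplying it by a positive number, there are $\tau\in[r]$, $\zeta\in J_\tau$, and a feasible pair $(q',p')$ for block $\tau$, such that:

1. on block $\tau$, we have $q'\le q$, $p'\ge p$, $q'\le Q^\tau(\zeta)$ and $p'\ge P^\tau(\zeta)$;
2. on each block $t\ne\tau$, we have $q\ge Q^t(\zeta)$ and $p\le P^t(\zeta)$.

*Proof.* Let $\tau$ be the least $t\ge1$ for which row $k_t$ has a tight cell in a column $\ge i_t$. The index $t=r$ qualifies, so $\tau$ exists. Row $k_{\tau-1}$ then has a tight cell in a column $\le i_{\tau-1}$.

Apply Lemma 2 within block $\tau$ to get a closed pair $(q',p')$. By Lemma 5, its top-left and bottom-right cells are tight. So we can scale, and define $\zeta$, to have
$$q'_{k_\tau}=p'_{i_{\tau-1}}=1,\qquad q'_{k_{\tau-1}}=\zeta/u,\qquad p'_{i_\tau}=\zeta/v.$$
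Feasibility at the other two corners gives $u\le\zeta\le v$.

If $(k,i)$ is tight for $(q',p')$, then feasibility along the border of the block gives
$$q'_k=b_{ki}p'_i\le b_{ki}\min\Big\{\frac{\zeta}{u\mathsf N_i},\frac1{\mathsf S_i}\Big\},\qquad p'_i=\frac{q'_k}{b_{ki}}\ge\frac1{b_{ki}}\max\Big\{\mathsf E_k,\frac{\mathsf W_k\zeta}v\Big\}.$$
Every row and column of the block has such a cell, so (2) yields part 1.

For $t>\tau$, we use induction, with the hypothesis $q_{k_{t-1}}\ge1$ and $p_{i_{t-1}}\le\zeta/\xi_{t-1}$. This holds for $t=\tau+1$. By Lemma 5, $(q,p)$ has tight cells $(k_{t-1},j)$ and $(l,i_{t-1})$ with $j\ge i_{t-1}$ and $l\le k_{t-1}$. For $(k,i)$ in block $t$, the order condition gives
$$q_k\ge\frac{b_{kj}}{b_{k_{t-1},j}}\,q_{k_{t-1}}\ge\mathsf E_k,\qquad p_i\le\frac{b_{l,i_{t-1}}}{b_{li}}\,p_{i_{t-1}}\le\frac{\zeta}{\xi_{t-1}\mathsf N_i}.$$
This is part 2 for block $t$. At $(k_t,i_t)$, it is the next induction hypothesis.

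For $t<\tau$, we use downward induction, with the hypothesis $q_{k_t}\ge\zeta/\xi_t$ and $p_{i_t}\le1$. Lemma 5 gives tight cells $(k_t,j)$ and $(l,i_t)$ with $j\le i_t$ and $l\ge k_t$. Hence
$$q_k\ge\frac{b_{kj}}{b_{k_t,j}}\,q_{k_t}\ge\frac{\mathsf W_k\zeta}{\xi_t},\qquad p_i\le\frac{b_{l,i_t}}{b_{li}}\,p_{i_t}\le\frac1{\mathsf S_i}.$$
Again this gives both part 2 and the next hypothesis. ∎

Call a set $\mathcal C$ of blocks *spread* if their intervals have positive lengths and
$$\operatorname{dist}(J_t,J_{t'})\ge7\min\{|J_t|,|J_{t'}|\}\qquad\text{for distinct }t,t'\in\mathcal C.$$
We now index the cells of each block by their *position* $e\in\{0,\dots,g\}^2$.

**Lemma 7** (proof in Appendix A). If $\mathcal C$ is spread, then there are numbers $\lambda^t_e>0$ such that
$$\lambda^\tau_eF^\tau_e(\zeta)\le\lambda^t_eF^t_e(\zeta)\qquad\text{for all }\tau,t\in\mathcal C,\text{ all positions }e,\text{ and all }\zeta\in J_\tau.$$

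**Theorem 8.** Every ordered matrix with side lengths $m\le M$ has $\rho(B)=O(M\sqrt m)$, with an absolute implied constant. Hence $\operatorname{xc}(\mathcal D)=O(M\sqrt m)$ for ordered data.

*Proof.* We first show that $O(g^2+rg)$ generators suffice for one antidiagonal. Restricting to closed pairs costs $O(rg)$.

If $\chi_t=1$, then block $t$ has rank one by (2). Its closed pairs have zero slack, so its line arrays suffice for it.

Color the other blocks greedily, in order of nonincreasing $|J_t|$. On each side of $J_t$, at most seven intervals that are at least as long lie at distance less than $7|J_t|$. So these blocks split into at most $15$ spread sets. Fix one such set $\mathcal C$. All arrays below are defined on its blocks.

Take a closed pair, and take $\tau$, $\zeta$ and $(q',p')$ from Lemma 6. Put $s':=s(q',p')$ on block $\tau$. Let $F^{\ne\tau}(\zeta)$ equal $F^t(\zeta)$ on each block $t\ne\tau$, and zero on block $\tau$. By Lemma 6, the slack array equals $s'+F^{\neq\tau}(\zeta)$ plus a nonnegative combination of the $O(rg)$ line arrays of individual blocks.

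If $\tau\notin\mathcal C$, then $s'$ is absent. The array $F^{\ne\tau}(\zeta)$ is affine on $J_\tau$, so its two endpoint values generate it.

Suppose that $\tau\in\mathcal C$. For an array $R$ on block $\tau$, let $T_\tau R$ have entries $\lambda^\tau_eR_e/\lambda^t_e$ on each block $t\ne\tau$, and zero on block $\tau$. Then
$$s'+F^{\ne\tau}(\zeta)=\big[s'+T_\tau s'\big]+\big[T_\tau(F^\tau(\zeta)-s')\big]+\big[F^{\ne\tau}(\zeta)-T_\tau F^\tau(\zeta)\big].$$
We generate the three brackets separately.

- For each position $e$, take the array with entry $1/\lambda^t_e$ at position $e$ of every block $t$, and zeros elsewhere. The first bracket is the combination of these with coefficients $\lambda^\tau_es'_e\ge0$. These $(g+1)^2$ generators do not depend on $\tau$.
- By Lemma 6, $F^\tau(\zeta)-s'$ is a nonnegative combination of line arrays of block $\tau$. Their $2(g+1)$ images under $T_\tau$ generate the second bracket.
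- The third bracket is nonnegative on $J_\tau$ by Lemma 7. It is continuous and piecewise affine in $\zeta$, with at most one breakpoint for each row and column of block $\tau$. Its values at the at most $2g+4$ breakpoints and endpoints generate it.

Summing over $\tau$ and over the spread sets gives $O(g^2+rg)$.

Finally, take $g:=\lceil\sqrt m\,\rceil$, and repeat the last row and column of $B$ until blocks tile it. There are $O(M/g)$ antidiagonals, each with $r\le g$. The total is $O(Mg)$. ∎

**Example 9.** The data $a^0=(2,3,4)$ and $a^1=(5,6,7)$ of [QL26a, Example 10] extend to all $n$ and $d$ by $a^k_i:=dk+i+1$. For $k<l$ and $i<j$,
$$a^k_ja^l_i-a^k_ia^l_j=d(l-k)(j-i)>0.$$
So $B$ is ordered, and every pair of polytopes has $d$ distinct ratios. For $d=n$, formulation (1) has size $n^2+3n$, while Theorem 8 gives $O(n^{3/2})$. ♣

### 4.2 General data

We extract ordered submatrices using Seidenberg's proof [Sei59] of the Erdős–Szekeres theorem.

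**Lemma 10.** Among more than $(h-1)^{m!}$ rows of a positive matrix with $m$ columns, some $h$ rows form an ordered matrix after a permutation of the columns. The transposed statement also holds.

*Proof.* For a permutation $\sigma$ of the columns, write $k\prec_\sigma l$ if $k<l$ and $b_{li}/b_{ki}$ is nondecreasing along $\sigma$. Each $\prec_\sigma$ is transitive, and each pair $k<l$ is related by at least one of them.

Label row $k$ by the $m!$ sizes of the longest $\prec_\sigma$-chains ending at $k$. Distinct rows have distinct labels, so some chain has at least $h$ rows. ∎

**Theorem 11.** There is an absolute constant $C$ such that, for all generalized cross polytopes,
$$\operatorname{xc}(\mathcal D)\le\rho(B)+2d\le CM\sqrt m+m^{m!+1}.$$

*Proof.* Using Lemma 10 with $h=m$, repeatedly remove $m$ of the $M$ lines of length $m$. Each removed square is ordered after a permutation, so it costs $O(m^{3/2})$ by Theorem 8. There are at most $M/m$ squares. At most $(m-1)^{m!}$ lines remain, and we spend one generator on each of their cells. Now apply Proposition 1. ∎

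**Corollary 12.** Let $\mu$ be the largest integer with $\mu\le m$ and $\mu^{\mu!+1}\le M$. Then $\operatorname{xc}(\mathcal D)=O(nd/\sqrt\mu)$. In particular, uniformly over all real data,
$$\operatorname{xc}(\mathcal D)=o(nd)\qquad\text{as }\min\{n,d\}\to\infty.$$

*Proof.* Cover $B$ by $\lceil m/\mu\rceil$ submatrices with side lengths $\mu$ and $M$. Each has $\rho=O(M\sqrt\mu)$ by Theorem 11. Sum these bounds and apply Proposition 1. Finally, $\mu\to\infty$ as $m\to\infty$. ∎

### 4.3 Rational data

We now replace $\sqrt m$ by $\log m$. Assume that $m\ge2$, and put $D:=\lceil\log_2m\rceil$.

To treat both shapes of $B$ together, we take logarithms entrywise:

- if $n+1\ge d$, let $\varepsilon:=1$, $w:=\ln B$ and $\theta:=\ln p$;
- otherwise, let $\varepsilon:=-1$, $w:=\ln B^\top$ and $\theta:=-\ln q$, and divide each slack by its entry of $B$.

In this subsection, rows and columns are those of $w$, and the columns are numbered $0,\dots,m-1$. Put
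$$\psi(\gamma):=\varepsilon e^{\varepsilon\gamma},\qquad\gamma_{ki}:=w_{ki}+\theta_i,\qquad f_{ki}:=\psi(\gamma_{ki}).$$
The function $\psi$ is increasing, and $f_{ki}$ is linear in $y:=(e^{\varepsilon\theta_i})_i\in\mathbb R^m_{++}$. In both cases, a closed pair has slacks
$$s_{ki}=\max_jf_{kj}-f_{ki}.\tag{3}$$

By scaling, assume that $w_{k0}=0$ for all $k$. Let $\delta_j(k):=w_{kj}-w_{k,j-1}$. In an ordered matrix, each $\delta_j$ is nondecreasing in $k$. The *range* of $\delta_j$ on a set of rows is its maximum there minus its minimum.

Consider an ordered submatrix with all $m$ columns, whose rows form consecutive groups $X_1,\dots,X_T$ of $G$ rows each. Let $\eta_{tj}$ be the range of $\delta_j$ on $X_t$. Call the submatrix *clustered* if:

- **(C1)** $|\delta_j(k)-\delta_j(l)|\ge4\eta_{tj}$ for all $j$ and $t$, all $k\in X_t$, and all $l$ in other groups;
- **(C2)** the ranges of the $\delta_j$ on the whole submatrix sum to at most $1/10$.

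We fix $T:=4Dm$ and $G:=8m^{2T+1}$.

**Lemma 13.** A clustered submatrix has $\rho\le(2D+2)TG$.

*Proof.* We spend $TG+m$ generators to restrict to closed pairs. We then cover the resulting vectors $y$ by few cones. On each cone, a fixed network produces the slacks up to a nonnegative linear remainder.

*The cones.* Given a closed pair, use Lemma 5 to choose tight columns $\pi^-_t$ and $\pi^+_t$ for the first and last rows of $X_t$, with
$$\pi^-_1\le\pi^+_1\le\pi^-_2\le\dots\le\pi^+_T.$$
Put $Z_t:=[\pi^-_t,\pi^+_t]$ and $\Delta_j(k):=\gamma_{kj}-\gamma_{k,j-1}$. Note that $\Delta_j(k)-\delta_j(k)$ does not depend on $k$.

If $(k,\pi)$ is tight, then
$$\Delta_j(k)\ge0\ \text{ for }j\le\pi,\qquad\Delta_j(k)\le0\ \text{ for }j>\pi.\tag{4}$$
Indeed, for $j\le\pi$, column $j$ is tight in some row $l\le k$, so $\Delta_j(k)\ge\Delta_j(l)\ge0$. For $j>\pi$, column $j-1$ is tight in some row $l\ge k$, so $\Delta_j(k)\le\Delta_j(l)\le0$.

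Let $\Gamma$ be the set of all $y>0$ satisfying (4) for the $2T$ chosen cells. These conditions compare $f_{kj}$ with $f_{k,j-1}$, so they are linear in $y$. At most $m^{2T}$ cones $\Gamma$ arise, and the closure of each is defined by at most $(2T+1)m$ inequalities.

Fix $\Gamma$, and define $s_{ki}$ on all of it by (3). For $y\in\Gamma$, (4) and (C1) give:

- **(a)** On $X_t$, we have $\Delta_j\ge0$ for $j\le\pi^-_t$ and $\Delta_j\le0$ for $j>\pi^+_t$. So the maximum in (3) is attained in $Z_t$.
- **(b)** For $\pi^-_t<j\le\pi^+_t$, we have $|\Delta_j|\le\eta_{tj}$ on $X_t$. On later groups $\Delta_j\ge4\eta_{tj}$, and on earlier groups $\Delta_j\le-4\eta_{tj}$.

*The network.* For $0\le h\le D$, let $I_h(i)$ be the dyadic interval of $2^{D-h}$ integers that contains $i$. The *route* of $(t,i)$ is the directed path through the nodes
$$\big(h,\ t+\min I_h(i)\big),\qquad h=0,\dots,D.$$
An arc from $(h,c)$ goes to $(h+1,c)$ or to $(h+1,c+2^{D-h-1})$. So the routes use at most $2D(T+m)$ arcs in total.

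Split the rows into $G$ layers, each containing one row from every group. For each layer and arc, take as a generator the indicator of the cells in that layer whose routes use the arc. These generators do not depend on $\Gamma$. From now on, fix a layer and index its rows by $t$.

Let $\mathcal T_t$ be the tree formed by the routes of $(t,i)$, for $i\in Z_t$. These trees are node-disjoint, because $t<t'$ and $i\le i'$ imply $t+\min I_h(i)<t'+\min I_h(i')$.

The nodes of $\mathcal T_t$ are the pairs $(h,t+\min I)$ for the level-$h$ dyadic intervals $I$ that meet $Z_t$. The arcs out of such a node correspond to halves of $I$. A path that leaves $\mathcal T_t$ passes to a half that misses $Z_t$, and then to subintervals of that half. So it never returns to $\mathcal T_t$.

*The coefficients.* For a node $\nu$ of $\mathcal T_t$, with interval $I$ and $I\cap Z_t=[\alpha,\beta]$, set
$$\omega_\nu:=\sum_{\alpha<j\le\beta}\eta_{tj},\qquad\phi_\nu:=\max_{\alpha\le i\le\beta}f_{ti},\qquad\bar\phi_\nu:=\psi(\gamma_{t\alpha}+\omega_\nu).$$
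Then $\bar\phi_\nu$ is linear in $y$, and $\bar\phi_\nu\ge\phi_\nu$ by (b). The tree $\mathcal T_t$ assigns the following nonnegative weights:

- $\phi_\nu-\phi_{\nu'}$ to each of its own arcs $\nu\to\nu'$;
- $\bar\phi_\nu-\phi_\nu$ to an arc that enters the tree at $\nu$;
- $\phi_\nu-f_{t,\pi^-_t}$ to an arc that leaves the tree at $\nu$ for a half to the left of $Z_t$;
- $\phi_\nu-f_{t,\pi^+_t}$ to an arc that leaves the tree at $\nu$ for a half to the right of $Z_t$.

In the last two cases, the named endpoint of $Z_t$ lies in $I$, which gives nonnegativity. The coefficient of a generator is the total weight assigned to its arc by all trees. Let $R_{ti}$ be $s_{ti}$ minus the total weight on the route of $(t,i)$.

*The remainder.* We claim that $R_{ti}$ is linear in $y$ and nonnegative on $\Gamma$.

If $i\in Z_t$, then the route stays in $\mathcal T_t$. Its weights telescope to $s_{ti}$, so $R_{ti}=0$.

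Let $i<\pi^-_t$. From $\mathcal T_t$, the route collects $\max_jf_{tj}-f_{t,\pi^-_t}$. Suppose that it enters another tree $\mathcal T_{t'}$ at a node $\nu$ of level $h$, with interval $I$ and $I\cap Z_{t'}=[\alpha,\beta]$. It later leaves that tree or ends at one of its leaves. Either way, the weights from that tree telescope to $\bar\phi_\nu-f_{t'i'}$, for some $i'\in[\alpha,\beta]$ that does not depend on $y$. Summing over the other trees met,
$$R_{ti}=f_{t,\pi^-_t}-f_{ti}-\sum_{t'}\big(\bar\phi_\nu-f_{t'i'}\big),$$
which is linear.

At an entry node, $t+\min I_h(i)=t'+\min I$. If $t'>t$, then $I$ lies to the left of $i$, so it cannot meet $Z_{t'}$. Hence $t'<t$, and $[\alpha,\beta]\subseteq[i,\pi^-_t]$. The intervals $(\alpha,\beta]$ from different trees are disjoint. So (a) gives
$$f_{t,\pi^-_t}-f_{ti}\ge\sum_{t'}(f_{t\beta}-f_{t\alpha}).$$

We compare the two sums term by term. Write $\omega:=\omega_\nu$ and $\gamma:=\gamma_{t'\alpha}$. By (C2), $\omega\le0.1$ and $|\gamma_{t\alpha}-\gamma|\le0.1$. By (b), $\gamma_{t\beta}\ge\gamma_{t\alpha}+4\omega$ and $\gamma_{t'i'}\ge\gamma-\omega$. Because $\psi'(\gamma)=e^{\varepsilon\gamma}$,
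$$f_{t\beta}-f_{t\alpha}\ \ge\ 4\omega e^{-0.5}\psi'(\gamma)\ \ge\ 2\omega e^{0.1}\psi'(\gamma)\ \ge\ \psi(\gamma+\omega)-\psi(\gamma-\omega)\ \ge\ \bar\phi_\nu-f_{t'i'}.$$
Therefore $R_{ti}\ge0$.

For $i>\pi^+_t$, replace $\pi^-_t$ by $\pi^+_t$ in the formula for $R_{ti}$. The trees met now have $t'>t$ and $[\alpha,\beta]\subseteq[\pi^+_t,i]$. By (b), $\gamma_{t\beta}\le\gamma_{t\alpha}-4\omega$, and the same estimates apply to $f_{t\alpha}-f_{t\beta}$. This proves the claim.

*The count.* By Farkas' lemma, each remainder, in each layer, is a nonnegative combination of the linear forms defining the closure of $\Gamma$. For each form, its coefficients over all cells make up one generator. In total,
$$\rho\le TG+m+2D(T+m)G+(2T+1)m^{2T+1}\le(2D+2)TG.\qquad∎$$

Say that the data have *$L$ bits*, for an integer $L\ge1$, if every $a^k_i$ is a ratio of positive integers that are at most $2^L$.

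**Lemma 14** (proof in Appendix B). For $L$-bit data, every ordered submatrix with $m$ columns and $1200\,m^2L^2TG$ rows contains a clustered submatrix.

**Theorem 15.** For $L$-bit data and $m\ge2$,
$$\operatorname{xc}(\mathcal D)\le\big(2\lceil\log_2m\rceil+4\big)M+c_mL^{2\cdot m!},$$
where $c_m$ depends only on $m$.

*Proof.* By Lemmas 10 and 14, we can remove clustered submatrices, each with its own column order, until at most $(1200\,m^2L^2TG)^{m!}$ rows remain. By Lemma 13, the removed rows cost at most $2D+2$ generators each. The remaining rows cost $m$ each. Apply Proposition 1, noting that $2d\le2M$. ∎

For fixed $m$, the last term is $o(M)$ whenever $L=M^{o(1)}$. This includes integer data bounded by any polynomial in $M$. Thus, in fixed dimension, each polytope costs $2\log_2d+O(1)$ inequalities on average. For a fixed number of polytopes, each coordinate costs $2\log_2(n+1)+O(1)$.

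**Remark 16.** All of these bounds hold for translated generalized cross polytopes, by [QL26a, Proposition 1]. With $d$ more inequalities, they also hold for the axis-aligned simplices $\{x\ge0:\sum_ia^k_ix_i\le1\}$. Indeed, (1) shows that their disjunction convex hull is $\mathcal D\cap\{x\ge0\}$.

## 5. Rotated cross polytopes

The savings in §4 depend on the polytopes having common axes. We show this with the standard fooling-set bound (see [FKPT13]).

Let $d\ge2$ and $d':=\lfloor d/2\rfloor$. Choose any angles
$$0\le\vartheta_0<\dots<\vartheta_n<\vartheta_{n+1}:=\pi/6.$$
Let $U_k$ rotate each coordinate plane $(2j-1,2j)$, for $j\in[d']$, through the angle $\vartheta_k$.

**Theorem 17.** The disjunction convex hull $\mathcal D'$ of the polytopes $U_k\{x:\|x\|_1\le1\}$, for $k\in N_0$, satisfies
$$(n+1)\lfloor d/2\rfloor\le\operatorname{xc}(\mathcal D')\le2(n+1)d.$$

*Proof.* The upper bound is the number of extreme points.

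For the lower bound, let $v_{lj}:=U_l\mathbf e_{2j-1}$, and choose $\varphi_k\in(\vartheta_k,\vartheta_{k+1})$. For $(k,i)\in N_0\times[d']$, define inequality $(k,i)$ to be $c^\top x\le\sum_{l\in N_0}q_lz_l$, where
$$c:=\sum_{j\in[d']}\mathbf e_{2j-1}+\tfrac1{10}\big(\cos\varphi_k\,\mathbf e_{2i}-\sin\varphi_k\,\mathbf e_{2i-1}\big),\qquad q_l:=\cos\vartheta_l+\tfrac1{10}\max\{0,\sin(\vartheta_l-\varphi_k)\}.$$
We have $c^\top v_{lj}=\cos\vartheta_l$ for $j\ne i$, and $c^\top v_{li}=\cos\vartheta_l+\frac1{10}\sin(\vartheta_l-\varphi_k)$. At every other extreme point of polytope $l$,
$$c^\top x\le\sin\vartheta_l+\tfrac1{10}<\cos\vartheta_l.$$
So inequality $(k,i)$ is valid, and it has positive slack at $(v_{ki},\mathbf e_k)$.

Take distinct pairs $(k,i)$ and $(l,j)$ with $l\le k$. If $j\ne i$, then inequality $(k,i)$ is tight at $(v_{lj},\mathbf e_l)$. If $j=i$, then $l<k$, and inequality $(l,j)$ is tight at $(v_{ki},\mathbf e_k)$.

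In a nonnegative factorization, the slack vector of inequality $(k,i)$ must use a generator that is positive at $(v_{ki},\mathbf e_k)$. By the preceding paragraph, no generator can play this role for two pairs. Yannakakis' theorem gives the bound. ∎

## 6. Outlook

Corollary 12 answers the question of §1, but it does not determine the worst-case order of $\operatorname{xc}(\mathcal D)$. Our constructions are also asymptotic, and we do not claim that they improve on (1) at practical sizes. Three questions remain.

1. When $M$ is very large compared with $m$, must the worst-case cost per line grow with $m$? Our only lower bound for axis-aligned data comes from the dimension.
2. Does the logarithmic bound of Theorem 15 hold for all real data?
3. For unordered data, our bounds reach full strength only when $M$ is roughly doubly exponential in $m$. Can this threshold be made singly exponential?

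## Appendix A. Proof of Lemma 7

We first prove two estimates for a single cell. Drop its indices, and write $J=[u,v]$ and $\ell:=v-u$. Let $\zeta>0$ lie outside $J$, at distance $\delta$ from it. We claim that $F(\zeta)>0$ and that
$$F(\zeta')\le\Big(1+\frac{|\zeta'-\zeta|}\delta\Big)F(\zeta)\qquad\text{for all }\zeta'>0,\tag{5}$$
$$F(\zeta')\le\frac{3\ell}\delta\,F(\zeta)\qquad\text{for all }\zeta'\in J,\text{ provided that }\delta\ge\ell.\tag{6}$$

Put
$$A^-:=\frac b{u\mathsf N},\qquad c^-:=\frac{u\mathsf N\mathsf E}b,\qquad A^+:=\frac{\mathsf W}v,\qquad c^+:=\frac{vb}{\mathsf W\mathsf S}.$$
By (2), $A^+\le A^-$, $A^-c^-\le A^+c^+$ and $u\le c^-\le c^+\le v$. From the definition of $F$,
$$F(\zeta')=A^-(c^--\zeta')\ \text{ for }\zeta'\le u,\qquad F(\zeta')=A^+(\zeta'-c^+)\ \text{ for }\zeta'\ge v.$$
For $\zeta'\in J$, selecting one term from the minimum and one from the maximum gives
$$F(\zeta')\le\frac{\mathsf E\zeta'}u-\frac b{\mathsf N}=A^-\Big[(c^--u)\frac{\zeta'}u+(\zeta'-u)\Big],\tag{7}$$
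$$F(\zeta')\le\mathsf W-\frac{b\zeta'}{v\mathsf S}\le A^+\big[(v-c^+)+(v-\zeta')\big].\tag{8}$$

*Case $\zeta>v$.* Here $F(\zeta)=A^+(v-c^++\delta)\ge A^+\delta$. For (5), it suffices to show that $F(\zeta')\le F(\zeta)+A^+|\zeta'-\zeta|$. This is clear for $\zeta'\ge v$, and it follows from (8) for $\zeta'\in J$. For $\zeta'\le u$,
$$F(\zeta')=A^-c^-\Big(1-\frac{\zeta'}{c^-}\Big)\le A^+c^+\Big(1-\frac{\zeta'}{c^+}\Big)\le A^+(\zeta-\zeta').$$
Also, (8) gives $F\le2A^+\ell$ on $J$, which proves (6).

*Case $\zeta<u$.* Here $F(\zeta)=A^-(c^--u+\delta)\ge A^-\delta$. For $\zeta'\notin J$, we have $F(\zeta')\le F(\zeta)+A^-|\zeta'-\zeta|$, using $A^+\le A^-$ when $\zeta'>v$.

For $\zeta'\in J$, let $\kappa:=(\zeta'-\zeta)/(u-\zeta)$. Then $\zeta'/u\le\kappa$ and $\zeta'-u\le\kappa\delta$, so (7) gives $F(\zeta')\le\kappa F(\zeta)$. This proves (5).

If $\delta\ge\ell$, then $u\ge\ell$, so $\zeta'/u\le2$ on $J$. Now (7) gives $F\le3A^-\ell$ on $J$, which proves (6).

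*The multipliers.* Fix a position $e$, omit it from the notation, and use induction on $|\mathcal C|$. The case of one block is trivial. Otherwise, let $\tau\in\mathcal C$ have a shortest interval, of length $\ell$, and choose multipliers for the other blocks by induction.

Take $t,t'\in\mathcal C\setminus\{\tau\}$, possibly equal, and take $\zeta\in J_{t'}$ and $\zeta'\in J_\tau$. Let $\delta:=\operatorname{dist}(\zeta,J_\tau)$. Then $\delta\ge7\ell$, $\operatorname{dist}(\zeta',J_t)\ge7\ell$, and $|\zeta-\zeta'|\le\delta+\ell$. Apply (5) to block $t$, with the two points exchanged, and apply (6) to block $\tau$:
$$\frac{F^t(\zeta)}{F^t(\zeta')}\cdot\frac{F^\tau(\zeta')}{F^\tau(\zeta)}\le\Big(1+\frac{\delta+\ell}{7\ell}\Big)\frac{3\ell}\delta\le\frac{45}{49}<1.$$
Together with the induction hypothesis, this gives
$$\frac{\lambda^{t'}F^{t'}(\zeta)}{F^\tau(\zeta)}\le\frac{\lambda^tF^t(\zeta)}{F^\tau(\zeta)}\le\frac{\lambda^tF^t(\zeta')}{F^\tau(\zeta')},$$
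where the last ratio is $+\infty$ if its denominator vanishes.

The ratios on the left are exactly the lower bounds that the lemma imposes on $\lambda^\tau$. Those on the right are exactly the upper bounds. By continuity and compactness, the former have a finite supremum and the latter have a positive infimum. So a suitable $\lambda^\tau>0$ exists. ∎

## Appendix B. Proof of Lemma 14

Each $e^{\delta_j(k)}$ is a ratio of positive integers that are at most $4^L$. So $\delta_j$ has range less than $3L$, and distinct values of $\delta_j$ differ by at least $16^{-L}$.

Cut the rows into $30mL$ consecutive runs of equal length. The $\delta_j$ are nondecreasing, and their ranges sum to less than $3mL$. Hence some run satisfies (C2). Cut that run into $T$ consecutive segments, and cut each segment into $40mL$ consecutive windows of $G$ rows.

Fix a segment. Call a window *left-bad for $j$* if the range of $\delta_j$ on it exceeds one quarter of the rise of $\delta_j$ from the first row of the segment to the first row of the window.

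After the first left-bad window, the rise from the start of the segment is at least $16^{-L}$. Each later left-bad window multiplies this rise by at least $5/4$. So the number $\nu$ of left-bad windows for $j$ satisfies $16^{-L}(5/4)^{\nu-1}\le3L$, which gives $\nu\le19L$.

Define *right-bad* symmetrically, using the rise from the last row of the window to the last row of the segment. The same bound holds.

Fewer than $38mL$ windows of the segment are therefore bad for some $j$. From segment $t$, choose a window $X_t$ that is bad for no $j$. All other groups lie outside that segment, so monotonicity of the $\delta_j$ gives (C1). ∎
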